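# Minimax estimation of the multivariate distribution in a censored regression model with an unknown index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a sample with a right-censored response admits an analogue of the empirical distribution. By this we mean one estimated measure that integrates each function bounded by one with root mean squared error $O(n^{-1/2})$, uniformly in the function and in the underlying law. The time horizon is bounded and the law of the $d$ covariates and the response is arbitrary. Censoring is conditionally independent, with a hazard that is Hölder of order $s>q/2$ in $q$ linear indices. If the indices are known, product-limit weights with no bandwidth succeed in every dimension. If they are unknown, we prove that such a measure exists if and only if $d\le 2s$. For $d>2s+q$, the minimax rate over all estimators is $(\sqrt{\log n}/n)^{2s/(4s+q)}$. Among weighted estimators with effective sample size of order $n$, we obtain the exact rate in every dimension. Nevertheless, each integral taken separately can be estimated at rate $n^{-1/2}$.

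**Key words:** Right censoring; Multivariate distribution; Dimension reduction; Inverse probability weighting; Minimax rate.

**Short title:** Empirical distribution under index censoring

## 1 Introduction

The empirical distribution of a complete sample is computed once, and then estimates the expectation of any bounded function at rate $n^{-1/2}$. No smoothness is needed and the dimension plays no role. Much of the theory of censored regression seeks an estimator that can be used in the same way. Stute (1993, 1996) attached Kaplan-Meier weights to the covariates $X$, which essentially requires censoring to be unrelated to $X$. Lopez (2011) used weights built from the estimator of Beran (1981). He obtained uniform limit theorems for multivariate $X$ when censoring depends on a known real index $g(X)$, and named the estimation of $g$ as the next step.

Lopez, Patilea and Van Keilegom (2013) took this step for a parametric index. They work at a fixed law, with smoothness conditions on the integrands, and they assume that a root-$n$ estimator of the index is available. This assumption is delicate, since the index is poorly determined when censoring depends only weakly on $X$. One might expect the difficulty to be harmless, because a weak dependence should need little correction.

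We show that it is not harmless, and that no other estimator avoids it. Let time be bounded, let the law of $X\in[0,1]^d$ and of the response be arbitrary, and let the censoring hazard be Hölder of order $s>q/2$ in $BX$, for a $q\times d$ matrix $B$. We judge an estimated measure by its largest root mean squared error over integrands bounded by one. When $B$ is known, the best rate is $n^{-1/2}$ for every $d$. When $B$ is unknown, our main result (Theorem 3.6) states that this rate is attainable exactly when $d\le 2s$. Under that condition it is already attainable with no index structure, so an unknown index does not move the threshold. For $d>2s+q$ the optimal rate is $(\sqrt{\log n}/n)^{2s/(4s+q)}$. Its exponent is that of nonparametric testing in dimension $q$ (Ingster and Suslina, 2003).

The loss comes entirely from asking one measure to serve all integrands. In the same model, each given integral has a root-$n$ estimator. We also give a convex model where this remains true, while every sequence of estimated measures misses the root-$n$ rate at some fixed law and fixed integrand.

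Section 2 describes the model and the estimators, and Section 3 gives their rates and the lower bounds. Section 4 contains the two results just mentioned. Technical proofs are gathered in Section 6.

## 2 Model and estimation procedure

### 2.1 Regression model and description of the methodology

Let $(X,Y)\in[0,1]^d\times[0,1]$ have law $F$. A longer response is brought to this form by truncation at a horizon $\tau$ and rescaling. We observe $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. Throughout, $Y$ and $C$ are independent given $X$, and
$$\mathbb P(C>t\mid X=x)=\exp\Big(-\int_0^t\lambda(t',x)\,dt'\Big),\qquad t\le1. \tag{2.1}$$

An *estimator* is any finite signed measure $\hat F$ on $[0,1]^{d+1}$ computed from the data, possibly with auxiliary randomization. Given a set $\mathcal M$ of hazards, its risk is
$$r(\hat F)=\sup_F\ \sup_{\lambda\in\mathcal M}\ \sup_{|\phi|\le1}\Big[E\Big(\int\phi\,d(\hat F-F)\Big)^2\Big]^{1/2}. \tag{2.2}$$
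The supremum over Borel functions $\phi$ is outside the expectation. Without censoring, the empirical distribution has risk $n^{-1/2}$.

A *weighting* is an estimator of the form
$$\int\phi\,d\hat F=\sum_{i=1}^nW_i\,\phi(X_i,T_i),\qquad W_i=0\ \text{ if }\delta_i=0. \tag{2.3}$$
The weights may depend on the whole sample. A weighting is *stable* if $E\sum_iW_i^2\le v/n$ throughout the model, for a fixed constant $v$. This means that its effective sample size is of order $n$.

Our weights are built as follows. Let $\mathcal R(t)=\{i:T_i\ge t\}$ and $N_i(t)=(1-\delta_i)\mathbf 1_{T_i\le t}$. A *transfer rule* is an $n\times n$ matrix $A(t)$, computed from $\mathcal R(t)$ and the covariates of its members. It vanishes outside $\mathcal R(t)\times\mathcal R(t)$, and satisfies $A_{ii}=1$ on $\mathcal R(t)$ and $|A_{ij}|\le1$. Define
$$Z_i(t)=\prod_{j:\ \delta_j=0,\ T_j\le t}\{1-A_{ij}(T_j)\}. \tag{2.4}$$
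The weights $W_i=Z_i(1)/n$ are nonnegative and vanish at censored observations. They equal $1/n$ when nothing is censored. The choice $A_{ij}=-1/(|\mathcal R(t)|-1)$ for $i\ne j$ is the redistribution algorithm of Efron (1967), and gives the Kaplan-Meier weights.

We shall choose $A(t)$ so that it nearly annihilates the vector of censoring hazards, using least squares residuals as in the additive model of Aalen (1980). Dividing nonnegative weights by their sum at most doubles the risk, so all our rates are also attained by probability measures.

### 2.2 Comparison with other approaches

Robins and Ritov (1997) showed that uniformly consistent estimation requires some restriction on the missingness mechanism or on the response. For a single mean and unstructured Hölder classes, Robins et al. (2009) showed that the root-$n$ rate requires the two smoothness orders to sum to at least $d/2$. Our threshold is the one their result suggests for a response with no smoothness. Their argument cannot apply here, because each single integral is root-$n$ estimable in our model.

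Root-$n$ results for weighted estimators, such as those of Hirano, Imbens and Ridder (2003), Hirshberg and Wager (2021) and Ertefaie, Hejazi and van der Laan (2023), restrict the regression function of the outcome. That function changes with $\phi$, so these results do not control (2.2).

The closest question is that of Bickel and Ritov (2003), who studied when one curve estimator can be plugged into many functionals. Our lower bound rests on a bias-variance inequality of Hammersley-Chapman-Robbins type, a method developed by Derumigny and Schmidt-Hieber (2023). Here no constraint on the bias is imposed in advance. We show that a small risk (2.2) forces one, whatever the estimator.

### 2.3 The case of an unknown index

Suppose that $\lambda(t,x)$ is Hölder of order $s>q/2$ in $Bx$. Put
$$\ell=\log n,\qquad h_n=(\sqrt\ell/n)^{2/(4s+q)},\qquad \rho_n=h_n^s,\qquad K=h_n^{-q},\qquad \nu=n\rho_n^2=\sqrt{K\ell}.$$
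Let $\mathcal B$ be a $1/n$-net, of polynomial cardinality, in the set of $q\times d$ matrices with orthonormal rows. Lemma 6.1 provides vectors $\psi_J$ of piecewise polynomials at resolution $2^{-J}$, with $\|\psi_J\|\le1$. Write $\psi$ for the one with $J=\lceil\log_2n\rceil$, and $\bar\psi$ for the one with $J=\lceil\log_2(1/h_n)\rceil$.

Split the subjects into groups $I_1$ and $I_2$ by independent fair coins. We describe the weights of $I_2$. Those of $I_1$ are obtained by exchanging the groups. We often omit the argument $t$.

For $B\in\mathcal B$, let $\Psi$ have $i$-th row $\psi(BX_i)'$ if $i\in I_2\cap\mathcal R(t)$, and zero otherwise. Let $\Pi$ be the diagonal indicator matrix of $I_2\cap\mathcal R(t)$, and set
$$P=\Psi(\ell I+\Psi'\Psi)^{-1}\Psi',\qquad A_B=(I-\operatorname{diag}P)^{-1}(\Pi-P). \tag{2.5}$$
For $\ell\ge2$ this is a transfer rule for $I_2$. Denote the corresponding products (2.4) by $Z_{B,i}$.

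Next, for $k=1,2$, let $\bar\Psi_k$ have rows $\bar\psi(BX_i)'\mathbf 1_{i\in I_k\cap\mathcal R(t)}$, and let $\Gamma_k=\ell^2I+\bar\Psi_k'\bar\Psi_k$. The matrix
$$V_B=\bar\Psi_2\Gamma_1^{-1}\bar\Psi_1'\ \mathbf 1_{\Gamma_2\preceq3\Gamma_1}$$
predicts censoring in $I_2$ from censoring in $I_1$. To test a candidate $B$ against a competitor $\tilde B$, define
$$H(t)=\int_0^tA_BV_{\tilde B}\,dN,\qquad \mathcal N(B,\tilde B)=\sqrt K+\sup_t\|H(t)\|_2+\sqrt\ell\,\sup_t\|H(t)\|_\infty,$$
$$S(B,\tilde B)=\frac1{\mathcal N(B,\tilde B)}\ \sup_{t\le1}\int_0^t\langle H_-,A_B\,dN\rangle,$$
where $H_-$ denotes left limits. This statistic is large when $\tilde B$ predicts the residuals left by $B$. In the spirit of selection by tests (Birgé, 2006), we take
$$\hat B\in\arg\min_{B\in\mathcal B}\max_{\tilde B\in\mathcal B}S(B,\tilde B),\qquad W_i=n^{-1}\min\{Z_{\hat B,i}(1),c_1\},\quad i\in I_2. \tag{2.6}$$
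The constant $c_1\ge1$ is fixed in the proof of Theorem 3.3.

## 3 Asymptotic properties

### 3.1 Assumptions

Let $k$ be the largest integer strictly below $s$. The norm $\|u\|_{C^s}$ is the maximum of the supremum norms of the derivatives of $u$ of order at most $k$, and of the $(s-k)$-Hölder constants of those of order $k$. Fix $L>2$. We use one of the following assumptions, neither of which restricts $F$ or requires regularity in $t$.

**Assumption 1 (known index).** *We have $\lambda(t,x)=u_t(g(x))$, where $g:[0,1]^d\to[-a,a]^p$ is a known Borel map, $s>0$, and $\sup_t\|u_t\|_{C^s(\mathbb R^p)}\le L$.*

**Assumption 2 (unknown index).** *We have $\lambda(t,x)=u_t(Bx)$, where $B$ is an unknown $q\times d$ matrix with orthonormal rows, $1\le q\le d$, $s>q/2$, and $\sup_t\|u_t\|_{C^s(\mathbb R^q)}\le L$.*

Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model, and $n$ is taken large. An unmarked norm is the Euclidean or operator norm.

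Let $\mathcal F_t$ be generated by all the $(X_i,Y_i)$, the coins, and $N$ up to time $t$. Let $\boldsymbol\lambda(t)$ be the vector with entries $\lambda(t,X_i)\mathbf 1_{T_i\ge t}$. Then $M=N-\int\boldsymbol\lambda\,dt$ is a vector of martingales with no common jumps, and transfer rules are predictable. The numbers $\phi_i=\phi(X_i,Y_i)$ are $\mathcal F_0$-measurable. For any weighting,
$$\int\phi\,d(\hat F-F)=\frac1n\sum_i\phi_i(nW_i-1)+\Big(\frac1n\sum_i\phi_i-\int\phi\,dF\Big). \tag{3.1}$$
The last term has root mean square at most $n^{-1/2}$, so only the first needs study.

### 3.2 A known index

**Theorem 3.1** *Under Assumption 1, there is a transfer rule for which the weighting $W_i=Z_i(1)/n$ is stable and has risk $\lesssim n^{-\gamma}$, where $\gamma=\min(1/2,s/p)$.*

The rule is given by the next lemma, proved in Section 6.1. Let $D$ be the dimension of the space of polynomials of degree less than $s$ on $\mathbb R^p$.

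**Lemma 3.2** *To any $z_1,\dots,z_m\in[-a,a]^p$ one can associate, measurably, a matrix $A$ with $A_{ii}=1$, $|A_{ij}|\le1$ and at most $4D$ nonzero entries per row, such that for all vectors $w$ and functions $u$,*
$$\|A'w\|_2\lesssim m^{1/4}\|w\|_4,\qquad \big\|A\,(u(z_i))_{i\le m}\big\|_{4/3}\lesssim m^{3/4-\gamma}\|u\|_{C^s}.$$

**Proof of Theorem 3.1.** Apply the lemma to the points $g(X_i)$, $i\in\mathcal R(t)$. The compensator of $Z_i^4$ has density
$$Z_i^4\sum_j\{(1-A_{ij})^4-1\}\boldsymbol\lambda_j\le60DL\,Z_i^4.$$
Gronwall's lemma gives $EZ_i(t)^4\le e^{60DL}$, which proves stability. Write $\phi Z$ for the coordinatewise product. Since $dZ_i=-Z_{i-}(A\,dN)_i$,
$$\sum_i\phi_i\{Z_i(1)-1\}=-\int_0^1\langle A'(\phi Z_-),dM\rangle-\int_0^1\langle\phi Z,A\boldsymbol\lambda\rangle\,dt.$$
The martingale has second moment at most $L\int E\|A'(\phi Z)\|^2dt\lesssim n^{1/2}\sup_tE\|Z(t)\|_4^2\lesssim n$. By Hölder's inequality, the last term is $\lesssim n^{3/4-\gamma}\int\|Z\|_4\,dt$, whose root mean square is $\lesssim n^{1-\gamma}$. The result follows from (3.1). ■

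### 3.3 An unknown index

**Theorem 3.3** *Under Assumption 2, the weighting (2.6) is stable and has risk $\lesssim\rho_n$.*

We need an exponential inequality, and a guarantee for $\hat B$ which is proved in Section 6.3.

**Lemma 3.4** *Fix $b>0$ and let $w$ be predictable with $\|w\|_2\le n^b$. With probability at least $1-n^{-b}$,*
$$\sup_{t\le1}\Big|\int_0^t\langle w,dM\rangle\Big|\lesssim1+\sqrt\ell\,\sup_t\|w\|_2+\ell\,\sup_t\|w\|_\infty.$$

**Proof.** Consider a martingale started at zero, with jumps at most $\beta$ and predictable variation at most $\sigma^2$. Its absolute value ever exceeds $x$ with probability at most $2\exp\{-x^2/(2\sigma^2+2\beta x)\}$ (van de Geer, 1995, Lemma 2.1). Apply this to the integrands $w\mathbf 1_{\|w\|_2\le\alpha,\ \|w\|_\infty\le\beta}$, with $\sigma^2=L\alpha^2$. Take a union bound over the $O(\ell^2)$ pairs of powers of two $\alpha,\beta\in[n^{-1},2n^b]$. ■

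We apply this lemma to polynomially many integrands, with $b$ so large that all its conclusions hold together with probability $1-O(1/n)$.

**Lemma 3.5** *Let $\Delta_B(t)=\int_0^tA_B\boldsymbol\lambda\,dt'$. Under Assumption 2, $\sup_t\|\Delta_{\hat B}(t)\|\lesssim\sqrt\nu$ with probability $1-O(1/n)$.*

**Proof of Theorem 3.3.** In (2.5) we have $0\preceq P\preceq\Pi$, $\sum_jP_{ij}^2\le P_{ii}\le1/\ell$ and $|P_{ij}|\le1/\ell$. Hence $A_B=\Pi-Q$, where $Q$ has zero diagonal and
$$\|A_B\|\le2,\qquad|Q_{ij}|\le2/\ell,\qquad\text{each row and column of }Q\text{ has norm at most }2/\sqrt\ell. \tag{3.2}$$
For $i\in I_2$ put $\mathcal E_{B,i}=Z_{B,i}\exp(\Delta_{B,i})$, so that $d\mathcal E_{B,i}=-\mathcal E_{B,i-}(A_B\,dM)_i$. The inequality $1+x\le e^x$ gives
$$0\le\mathcal E_{B,i}(t)\le\exp\Big\{L+\int_0^t(Q\,dM)_i\Big\}.$$
By (3.2) and Lemma 3.4, the right side is at most a constant $c_1=c_1(d,q,s,L)$ for all $B,i,t$, with probability $1-O(1/n)$.

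Apply Lemma 3.4 again, to the integrands $A_B'\{\phi\min(\mathcal E_{B-},c_1)\}$. With probability $1-O(1/n)$,
$$\max_{B\in\mathcal B}\Big|\sum_{i\in I_2}\phi_i\{\mathcal E_{B,i}(1)-1\}\Big|\lesssim\ell\sqrt n.$$
For $0\le e\le c_1$, the map $x\mapsto\min(e\exp(-x),c_1)$ is $c_1$-Lipschitz and equals $e$ at zero. Therefore, by Lemma 3.5,
$$\sum_{i\in I_2}|nW_i-\mathcal E_{\hat B,i}(1)|\le c_1\sqrt n\,\|\Delta_{\hat B}(1)\|\lesssim\sqrt{n\nu}=n\rho_n.$$
The same bounds hold for $I_1$, and $\ell\sqrt n\lesssim n\rho_n$. So the first term of (3.1) is $\lesssim\rho_n$ with probability $1-O(1/n)$. It is always bounded, because $0\le nW_i\le c_1$. This bound also gives stability. ■

### 3.4 The minimax rate

Under Assumption 2, let $R_n$ be the infimum of (2.2) over all estimators. Let $R_n^W$ be the infimum over stable weightings, with $v$ fixed and large enough to admit those of Theorems 3.1 and 3.3.

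**Theorem 3.6** *Under Assumption 2, with $\rho_n=(\sqrt{\log n}/n)^{2s/(4s+q)}$,*
$$R_n^W\asymp\max\{n^{-1/2},\ \min(n^{-s/d},\rho_n)\}.$$
*Moreover:*

1. *if $d\le2s$, then $R_n\asymp n^{-1/2}$;*
2. *if $2s<d\le2s+q$, then $n^{-2s/(2s+d)}\lesssim R_n\le R_n^W$;*
3. *if $d>2s+q$, then $R_n\asymp\rho_n$.*

*In particular, $R_n=O(n^{-1/2})$ if and only if $d\le2s$.*

For one index and integer $s$, the second case reduces to $d=2s+1$, where the two bounds differ only by a power of $\log n$. For example, with a Lipschitz link the root-$n$ rate is attainable only for $d\le2$, and the rate is $(\sqrt{\log n}/n)^{2/5}$ for all $d\ge4$.

The lower bounds use the following submodel. Let $X$ be uniform and $Y=y(X)$, for a continuous function $y$ with values in $(1/2,1)$. Given a continuous $\pi:[0,1]^d\to(0,1)$, let $C=\infty$ with probability $\pi(X)$, and let $C$ be uniform on $[0,1/2]$ otherwise. The hazard is
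$$\lambda_\pi(t,x)=\frac{2\{1-\pi(x)\}}{1-2t\{1-\pi(x)\}}\,\mathbf 1_{t\le1/2}. \tag{3.3}$$
Write $E_\pi$ for the corresponding expectation. We first show that every estimator contains a weighting.

**Lemma 3.7** *For any sequence of estimators $\hat F_n$, one can choose $y$ so that, for all $n$ and $\pi$, the restriction of $\hat F_n$ to the graph of $y$ is almost surely a weighting $(W_i)$. Suppose that, under $\pi$, the root mean squared error of $\hat F_n$ is at most $r$ for every continuous $|\phi|\le1$. Then*
$$E_\pi\Big(\sum_iW_iw(X_i)-\int w\,dx\Big)^2\le r^2\quad\text{for all continuous }|w|\le1, \tag{3.4}$$
*and $E_\pi\sum_iW_i^2\le2r^2$.*

**Proof.** Draw $y=3/4+(2\pi)^{-1}\arctan\xi$, where $\pi$ here is the usual constant and $\xi$ is a continuous centered Gaussian field with covariance $\exp(x'\tilde x)$. This covariance is strictly positive definite. Generate the sample with observation probability $1/2$.

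The data reveal $y$ only at the uncensored $X_i$. At any other $x$, the conditional law of $y(x)$ has no atom. By Fubini's theorem, $|\hat F_n|$ almost surely gives no mass to the graph outside the uncensored observations. Some realization of $y$ therefore has this property for all $n$. For this $y$, the laws of the sample under different $\pi$ are equivalent, which proves the first claim.

Take $\phi(x,t)=w(x)(1-k|t-y(x)|)_+$ and let $k\to\infty$. Fatou's lemma gives (3.4). Applied to sines and cosines, (3.4) gives $E_\pi|\sum_jW_j\exp(2\mathrm i\pi k'X_j)|^2\le2r^2$ for $k\in\{1,\dots,J\}^d$. The average over $k$ of these squared moduli tends almost surely to $\sum_jW_j^2$ as $J\to\infty$. Fatou's lemma gives the last claim. ■

The next inequality is the core of the lower bound. Fix $\pi_0$ and put $\sigma=\pi_0(1-\pi_0)$. Let $f$ be a random continuous function with $|f|\le1$, having the same law as $-f$. Let $\tilde f$ be an independent copy. For $0<\epsilon\le1/2$, set
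$$\pi_f=\pi_0+\epsilon\sigma f,\qquad\varrho=\int f\tilde f\sigma\,dx,\qquad\chi=n\epsilon^2E\big[\varrho^2\exp(n\epsilon^2|\varrho|)\big].$$

**Lemma 3.8** *Suppose that a weighting satisfies (3.4) under every $\pi_f$, and that $E_{\pi_0}\sum_iW_i^2\le v/n$. Then*
$$2r+\sqrt{v\chi}\ \ge\ \epsilon\,E\int(1-\pi_0)^2f^2dx. \tag{3.5}$$

**Proof.** Take $n-1$ observations and insert an uncensored observation with covariate $x$ in position $i$. Let $W_i^{(x)}$ be the weight it receives, and let $\alpha(x)=\sum_iW_i^{(x)}$. By the Cauchy-Schwarz inequality and $\sigma\le\pi_0$,
$$E_{\pi_0}\int\alpha^2\sigma\,dx\le n\sum_iE_{\pi_0}\int(W_i^{(x)})^2\pi_0\,dx=nE_{\pi_0}\sum_iW_i^2\le v.$$
The likelihood ratio of the $n-1$ observations is $\mathcal L_f=\prod_j[1+\epsilon f(X_j)\{\delta_j-\pi_0(X_j)\}]$. It satisfies $E_{\pi_0}\mathcal L_f\mathcal L_{\tilde f}=(1+\epsilon^2\varrho)^{n-1}$.

Choose the test function $w_f=\sigma f/\pi_f$, which is bounded by 2. Then
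$$E_{\pi_f}\sum_iW_iw_f(X_i)=E_{\pi_0}\int\alpha\,f\mathcal L_f\,\sigma\,dx.$$
Average over $f$. By the Cauchy-Schwarz inequality, the square of the result is at most $vE[\varrho(1+\epsilon^2\varrho)^{n-1}]$. Since $\varrho$ is symmetric, this is at most $vE[\varrho\sinh(n\epsilon^2\varrho)]\le v\chi$. On the other hand, symmetry gives
$$E\int w_f\,dx=-\epsilon\,E\int\frac{\sigma^2f^2}{\pi_0^2-\epsilon^2\sigma^2f^2}\,dx\le-\epsilon\,E\int(1-\pi_0)^2f^2dx.$$
By (3.4), the two averages differ by at most $2r$. ■

For an arbitrary estimator, Lemma 3.7 allows $v=2nr^2$, provided the error bound $r$ also holds under $\pi_0$. Then (3.5) becomes
$$r\ \ge\ \frac{\epsilon\,E\int(1-\pi_0)^2f^2dx}{2+\sqrt{2n\chi}}. \tag{3.6}$$

It remains to choose $f$. Each realization will depend on only $q$ directions, while its covariance will be spread over about $h^{-d}$ dimensions. The construction, given in Section 6.4, is a version of the turning bands of Matheron (1973).

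**Lemma 3.9** *Let $\pi_0=1/2$ and $0<h\le1$. There is a symmetric random function $f(x)=u(Bx)$ with $|f|\le1$, $\|u\|_{C^s}\lesssim h^{-s}$ and $E\int f^2dx\asymp1$, such that*
$$E\big[\varrho^2e^{\theta|\varrho|}\big]\lesssim h^d\exp(c\,\theta^2h^q)\qquad\text{for }0\le\theta h^q\le1/c,$$
*where $c$ is a constant.*

**Proof of Theorem 3.6.** The upper bounds follow from Theorem 3.3, and from Theorem 3.1 applied with $g(x)=x$ and $p=d$. The lower bound $n^{-1/2}$ already holds without censoring. We may therefore assume $d>2s$.

Use Lemma 3.9 with $\epsilon=\kappa h^s$. For $\pi_0=1/2$, the hazard (3.3) is constant in $x$ and at most 2. It is also a smooth function of $\pi$, uniformly in $t$. So $\lambda_{\pi_f}$ has a link of norm at most $2+O(\kappa)$, and satisfies Assumption 2 for small $\kappa$.

In each case below, $h$ is polynomially small and $n^2h^{4s+q}\le\ell$. Hence $n\epsilon^2h^q\le\sqrt{\ell h^q}\to0$, and
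$$\chi\lesssim\epsilon^2\,nh^d\exp(c\kappa^4n^2h^{4s+q}).$$
For a stable weighting, (3.5) gives $r\gtrsim\epsilon$ as soon as $\chi/\epsilon^2$ is small enough.

- If $d>2s+q/2$, take $h=h_n$. Then $nh^d$ is polynomially small, while the exponential equals $n^{c\kappa^4}$. For small $\kappa$ we obtain $R_n^W\gtrsim\rho_n$.
- If $d\le2s+q/2$, take $h=(\kappa'/n)^{1/d}$ with $\kappa'$ small. Then $n^2h^{4s+q}\le1$, and $R_n^W\gtrsim n^{-s/d}$.

For an arbitrary estimator, (3.6) gives $r\gtrsim\epsilon$ as soon as $n\chi\lesssim1$.

- If $d>2s+q$, take $h=h_n$. Then $n\chi\lesssim\ell h^{d-2s-q}n^{c\kappa^4}\to0$ for small $\kappa$, and $R_n\gtrsim\rho_n$.
- If $d\le2s+q$, take $h=n^{-2/(2s+d)}$. Then $n^2h^{4s+q}\le1$ and $n\chi\lesssim1$, so $R_n\gtrsim n^{-2s/(2s+d)}$.

Finally, $2s/(2s+d)<1/2$ when $d>2s$. ■

**Remark 3.10** For weightings, the graph construction is unnecessary, and the lower bounds hold with $X$ uniform and $Y\equiv1$. They therefore apply to data missing at random. Weights computed without the outcome, such as nonresponse weights released with a survey, obey these bounds for the mean of an outcome $w(X)$ with $w$ unknown.

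## 4 Applications

We also consider a convex model. For a real periodic function $u$ on $[0,1]^d$, let
$$\|u\|_{\mathbb B}=\sum_{k\in\mathbb Z^d}(1+|k|)^s|\hat u(k)|.$$
This is a Banach algebra norm, of the kind used by Barron (1993) for neural networks. Its balls consist of sums of single-index functions.

**Assumption 3.** *We have $\sup_t\|\lambda(t,\cdot)\|_{\mathbb B}\le L$, with $s>1/2$.*

### 4.1 Estimation of a single integral

**Proposition 4.1** *Under Assumption 2 or Assumption 3, for each Borel function $|\phi|\le1$ there is a statistic $\hat\theta_\phi$ such that $E(\hat\theta_\phi-\int\phi\,dF)^2\lesssim1/n$, uniformly in $F$, $\lambda$ and $\phi$.*

The proof combines the augmented weighting identity of Robins and Rotnitzky (1992) with a sign argument from online prediction (see Okoroafor, Kleinberg and Kim, 2025).

**Proof.** Let $a(t,x)=\exp\int_0^t\lambda(t',x)dt'$ and $\dot a=\lambda a$. Let $\mathcal H$ be the class of functions $u(Bx)$ with $\|u\|_{C^s}\le L'$, where $q=1$ under Assumption 3. For $L'$ large, $\pm\dot a(t,\cdot)$ belongs to the closed convex hull of $\mathcal H$. Under Assumption 3 this follows from $\|\dot a(t,\cdot)\|_{\mathbb B}\le Le^L$. The entropy of $\mathcal H$ in supremum norm is $\lesssim\varepsilon^{-q/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1, with a net for $B$).

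We need a rule that chooses a function $p_i$ from $(x_j,e_j)_{j<i}$ so that, for all sequences with $|e_i|\le2$,
$$\sup_{u\in\mathcal H}\sum_{i\le n}\{u(x_i)-p_i(x_i)\}e_i\lesssim\sqrt n. \tag{4.1}$$
With $m$ experts and payoffs bounded by $\beta$, exponential weights have regret $\lesssim\beta\sqrt{n\log m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Write each $u$ as a sum of increments between $2^{-j}$-nets, stopping at scale $n^{-1/2}$. Run exponential weights on the increments of each level and add the outputs. The regret is $\lesssim\sqrt n\sum_j2^{-j(1-q/2s)}\lesssim\sqrt n$, which proves (4.1). By linearity, (4.1) extends to the closed convex hull.

Run this rule separately for each $t$, with $x_i=X_i$ and outputs $p_i(t,\cdot)$. The inputs $e_i(t)$ are defined recursively by
$$b_i(t)=\int_0^tp_i(t',X_i)\,dt',\qquad\varsigma_i=\operatorname{sign}b_i,$$
$$\xi_i=\delta_i\phi(X_i,T_i)+(1-\delta_i)\varsigma_i(T_i),\qquad e_i(t)=\{\xi_i-\varsigma_i(t)\}\mathbf 1_{t\le T_i}.$$
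Set $\hat\theta_\phi=n^{-1}\sum_i\xi_i$. Since $b_i$ is absolutely continuous,
$$\int_0^1p_i(t,X_i)e_i(t)\,dt=\xi_ib_i(T_i)-|b_i(T_i)|\le0.$$
Integrating (4.1) over $t$ thus gives $|\sum_i\int\dot a(t,X_i)e_i(t)dt|\lesssim\sqrt n$. Moreover,
$$\xi_i+\int_0^1\dot a(t,X_i)e_i(t)\,dt=\delta_i\,a(T_i,X_i)\phi(X_i,T_i)+\int_0^1\varsigma_i(t)\,a(t,X_i)\,dM_i(t).$$
The function $\varsigma_i$ depends only on $X_i$ and the previous subjects. The right side is therefore bounded, with conditional mean $\int\phi\,dF$ given the previous subjects. The result follows from the orthogonality of martingale differences. ■

### 4.2 Failure at a fixed law

The unfavorable laws in Theorem 3.6 change with $n$. Under Assumption 3, a single law suffices.

**Proposition 4.2** *Let $d>2s$ and $\alpha>\alpha_0=(d+4s)/(4d+4s)$. For every sequence of estimators $\hat F_n$, there exist a law $F$, a hazard satisfying Assumption 3 and a continuous function $\phi$, none depending on $n$, such that*
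$$\limsup_{n\to\infty}\ n^{2\alpha}E\Big(\int\phi\,d(\hat F_n-F)\Big)^2=\infty.$$

Note that $\alpha_0<1/2$, and that $\alpha_0\to1/4$ as $d\to\infty$.

**Proof.** Choose $y$ as in Lemma 3.7, and let $\mathcal K=\{\pi:\|\pi-1/2\|_{\mathbb B}\le\kappa\}$. Expanding (3.3) in a geometric series shows that $\lambda_\pi$ satisfies Assumption 3 on $\mathcal K$ when $\kappa$ is small.

Suppose that the conclusion fails. Consider the set of pairs $(\pi,\phi)$ whose root mean squared error is at most $jn^{-\alpha}$ for all $n\ge j$. These sets are closed by Fatou's lemma, and they cover $\mathcal K\times C([0,1]^{d+1})$ as $j$ varies. By Baire's theorem, one of them has an interior point. Linearity in $\phi$ then gives an error $O(n^{-\alpha})$, uniformly over continuous $|\phi|\le1$ and over $\pi$ in a $\|\cdot\|_{\mathbb B}$-ball. We may center this ball at a trigonometric polynomial $\pi_0$.

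Choose an integer $b$ such that all frequencies of $\sigma=\pi_0(1-\pi_0)$ lie in $(-b,b)^d$. The functions $\cos(2\pi k'x)$, $k\in\{b,2b,\dots,Jb\}^d$, are then orthogonal with respect to $\sigma\,dx$ and have equal norms. Take
$$m=\lfloor n^{(d-2s)/(2d+2s)}\rfloor,\qquad J=\lceil(nm)^{1/d}\rceil,\qquad\epsilon=\sqrt{m/n}.$$
Form $m$ disjoint groups of $n$ such frequencies. Independently, draw $k_j$ uniformly from the $j$-th group and draw random signs $\eta_j$. Set
$$f(x)=\frac1{c_2\sqrt{m\ell}}\sum_{j\le m}\eta_j\cos(2\pi k_j'x).$$
By Hoeffding's inequality on a grid of polynomial size, $\mathbb P(\|f\|_\infty\le1)\ge1/2$ for a large constant $c_2$. Condition on this symmetric event.

We have $\int f^2dx\asymp1/\ell$ and $\|\epsilon\sigma f\|_{\mathbb B}\lesssim mJ^s/\sqrt{n\ell}\to0$, so $\pi_f$ eventually lies in the ball. Before conditioning, $|\varrho|\le U/m$, where $U$ counts the frequencies shared by $f$ and $\tilde f$ and is binomial$(m,1/n)$. Conditioning costs a factor of at most 4, so
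$$\chi\le\frac4m\,E[U^2e^U]\le\frac4m\,E[e^{3U}-1]\lesssim\frac1n.$$
Now (3.6) gives $r\gtrsim\epsilon/\ell\asymp n^{-\alpha_0}/\log n$, a contradiction. ■

## 5 Conclusion

For a Hölder link of order $s>q/2$ on a bounded time interval, known indices give a censored analogue of the empirical distribution in every dimension. Unknown indices give one only when $d\le2s$. Beyond this threshold, a uniform root-$n$ guarantee requires using the integrand when correcting for censoring, or restricting the integrands or the laws. Our lower bounds do not apply to a small class of integrands fixed in advance, and they are compatible with the fixed-law expansions of Lopez, Patilea and Van Keilegom (2013).

The exact rate for unrestricted estimators remains open when $2s<d\le2s+q$. We have not studied limit distributions or unbounded horizons.

## 6 Technicalities

### 6.1 Proof of Lemma 3.2

We define the rows in stages. At stage $l$, let $\mathcal I_l$ be the set of the $m_l$ indices whose rows are still undefined. If $m_l<8D$, give them the rows of the identity and stop.

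Otherwise, cut $[-a,a]^p$ into $\lfloor(m_l/8D)^{1/p}\rfloor^p$ equal cubes. Within each cube, group the points of $\mathcal I_l$ into disjoint blocks of size $4D$. At most $m_l/2$ points are left over.

In a block, let $P$ be the orthogonal projection onto the evaluations of polynomials of degree less than $s$. Its trace is at most $D$, so at least half of the block has $P_{ii}\le1/2$. For each such $i$, define row $i$ of $A$ as row $i$ of $(I-P)/(1-P_{ii})$. Its diagonal entry is 1. Its other entries are at most 1 in absolute value, because $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$.

It follows that $m_l\le(3/4)^lm$. Let $A^{(l)}$ contain the rows defined at stage $l$. This matrix is block diagonal on $\mathcal I_l$, with norm at most 2. Hence $\|A^{(l)\prime}w\|_2\le2m_l^{1/4}\|w\|_4$.

On each cube, $u$ is within $O(m_l^{-s/p}\|u\|_{C^s})$ of a Taylor polynomial, which $A^{(l)}$ annihilates. Hence $\|A^{(l)}(u(z_i))_i\|_{4/3}\lesssim m_l^{3/4-\gamma}\|u\|_{C^s}$. Both bounds also hold at the last stage. Summing the geometric series proves the lemma. ■

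### 6.2 The functions $\psi_J$

**Lemma 6.1** *Let $s>q/2$ and $\mathcal Z=[-\sqrt d,\sqrt d]^q$. For each $J\ge0$ there is a map $\psi_J$ on $\mathcal Z$, of dimension $\lesssim2^{Jq}$ and with $\|\psi_J\|\le1$, having the following property. If $\|u\|_{C^s}\le L$, then $\sup_{\mathcal Z}|u-\beta'\psi_J|\lesssim2^{-Js}$ for some $\beta$ with $\|\beta\|\lesssim1$.*

**Proof.** Let $\eta=(2s-q)/4$. For each dyadic subcube of level $j\le J$, take the monomials of degree less than $s$, rescaled to that cube and vanishing outside it. Multiply them by $c2^{-j\eta}$. For small $c$, the resulting vector has norm at most 1.

Let $u_j$ be the piecewise Taylor approximation of $u$ at level $j$, and let $u_{-1}=0$. On each cube of level $j$, $u_j-u_{j-1}$ is a polynomial bounded by $O(2^{-js})$. The coefficients of $u_J$ therefore satisfy $\|\beta\|^2\lesssim\sum_j2^{j(q+2\eta-2s)}\lesssim1$. ■

### 6.3 Proof of Lemma 3.5

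Let $B^*\in\mathcal B$ be closest to the true matrix. This replacement changes the hazard by $O(n^{-\min(s,1)})=O(n^{-1/2})$. Every power of $\ell$ is negligible with respect to $K$ and $\nu$. The bounds below hold simultaneously with probability $1-O(1/n)$.

*Step 1: approximation.* Take the matrices of Section 2.3 at $B^*$. By Lemma 6.1, $\Pi\boldsymbol\lambda=\Psi\beta+e$ with $\|\beta\|+\|e\|\lesssim1$. Since $(\Pi-P)\Psi=\ell\Psi(\ell I+\Psi'\Psi)^{-1}$ has norm at most $\sqrt\ell$,
$$\sup_t\|A_{B^*}\boldsymbol\lambda\|\lesssim\sqrt\ell. \tag{6.1}$$

For symmetric $k\times k$ matrices $S_i$ and independent random signs $\eta_i$, Theorem 4.1 of Tropp (2012) gives
$$\mathbb P\Big(\Big\|\sum_i\eta_iS_i\Big\|\ge x\Big)\le2k\exp\Big\{-\frac{x^2}{2\|\sum_iS_i^2\|}\Big\}.$$
Condition on the observations and use the coins as signs. The matrix $\Gamma=\Gamma_1+\Gamma_2$ does not depend on the coins. Take
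$$S_i=\Gamma^{-1/2}\bar\psi(B^*X_i)\bar\psi(B^*X_i)'\Gamma^{-1/2},\qquad i\in\mathcal R(t).$$
Then $\|\sum_iS_i^2\|\le1/(2\ell^2)$, and there are at most $n+1$ risk sets. With $x=1/2$ we obtain $\Gamma_2-\Gamma_1\preceq\Gamma/2$, that is $\Gamma_2\preceq3\Gamma_1$, for all $t$.

Lemma 6.1 also gives $\boldsymbol\lambda=(\bar\Psi_1+\bar\Psi_2)\bar\beta+\bar e$, with $\|\bar\beta\|\lesssim1$ and $\|\bar e\|\lesssim\sqrt nh_n^s=\sqrt\nu$. By construction, $\|V_{B^*}\|\le\sqrt3$ always holds. On the above event,
$$V_{B^*}\boldsymbol\lambda=\bar\Psi_2\bar\beta-\ell^2\bar\Psi_2\Gamma_1^{-1}\bar\beta+V_{B^*}\bar e.$$
The middle term has norm $\lesssim\ell$, and $A_B\bar\Psi_1=0$ for every $B$. Hence
$$\max_B\sup_t\|A_B(V_{B^*}-I)\boldsymbol\lambda\|\lesssim\sqrt\nu. \tag{6.2}$$

*Step 2: the candidate $B^*$ passes every test.* By (3.2), $\|A_B'H\|_\infty\le\|H\|_\infty+2\ell^{-1/2}\|H\|_2$. Lemma 3.4 gives, for all $B$, $\tilde B$ and $t$,
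$$\Big|\int_0^t\langle H_-,A_B\,dN\rangle-\int_0^t\langle H,d\Delta_B\rangle\Big|\lesssim\sqrt\ell\,\mathcal N(B,\tilde B). \tag{6.3}$$
Together with (6.1), this yields $\max_{\tilde B}S(B^*,\tilde B)\lesssim\sqrt\ell$. By the definition of $\hat B$,
$$S(\hat B,B^*)\lesssim\sqrt\ell. \tag{6.4}$$

*Step 3: the size of the normalization.* Fix $B\in\mathcal B$ and take $\tilde B=B^*$. Put $\bar\Delta=\sup_t\|\Delta_B(t)\|$ and $U=A_BV_{B^*}$. Then $H=\Delta_B+\xi+\zeta$, where
$$\xi(t)=\int_0^tA_B(V_{B^*}-I)\boldsymbol\lambda\,dt',\qquad\zeta(t)=\int_0^tU\,dM.$$
The matrix $U$ has norm at most $2\sqrt3$ and rank $\lesssim K$. Applying Lemma 3.4 to its rows gives $\sup_t\|\zeta\|_\infty\lesssim\ell$.

Let $\omega_j$ be the squared norm of the $j$-th column of $U$, so that $\omega_j\lesssim1$ and $\sum_j\omega_j\lesssim K$. We have
$$\|\zeta(t)\|^2=2\int_0^t\langle U'\zeta_-,dM\rangle+\int_0^t\langle\omega,dM\rangle+\int_0^t\langle\omega,\boldsymbol\lambda\rangle\,dt'.$$
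By Lemma 3.4, $z=\sup_t\|\zeta(t)\|$ satisfies $z^2\lesssim\ell z+\ell\sqrt K+K$. Thus $z\lesssim\sqrt K$. Using (6.2) for $\xi$, we conclude that
$$\mathcal N(B,B^*)\lesssim\sqrt K+\sqrt\ell\,\bar\Delta. \tag{6.5}$$

*Step 4: a poor candidate fails the test against $B^*$.* Let $t^*$ be the first time at which $\|\Delta_B\|$ equals $\bar\Delta$. Integration by parts gives
$$\int_0^{t^*}\langle H,d\Delta_B\rangle=\frac{\bar\Delta^2}2+\int_0^{t^*}\langle\Delta_B(t^*)-\Delta_B(t),\,d\xi(t)+d\zeta(t)\rangle.$$
By (6.2), the integral against $\xi$ is $O(\bar\Delta\sqrt\nu)$.

For the integral against $\zeta$, enlarge $\mathcal F_0$ by all the $C_i$ with $i\in I_2$. The whole path $\Delta_B$, and hence $t^*$, becomes known at time zero. The $M_j$ with $j\in I_1$ remain martingales, and only these enter $\zeta$. Lemma 3.4 therefore applies in the enlarged filtration, and bounds this integral by $O(1+\ell\bar\Delta)$.

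Steps 3 and 4 hold for all $B\in\mathcal B$ at once, so we may take $B=\hat B$. Combining them with (6.3) and (6.4) gives
$$\bar\Delta^2\lesssim\sqrt\ell\,(\sqrt K+\sqrt\ell\,\bar\Delta)+\bar\Delta\sqrt\nu+\ell\bar\Delta\lesssim\nu+\bar\Delta\sqrt\nu.$$
Hence $\bar\Delta\lesssim\sqrt\nu$. ■

### 6.4 Proof of Lemma 3.9

Let $\varphi\ne0$ be smooth and supported in $(0,1)^q$, with $|\varphi|\le1$ and with vanishing moments of all orders below $d$. Then $|\hat\varphi(\omega)|\lesssim\min(|\omega|^d,1)$. Independently, draw $B$ from the rotation-invariant law, $U$ uniformly on $[0,1]^q$, and random signs $\eta_k$. Set
$$f=\sum_{k\in\mathbb Z^q}\eta_k\varphi_k,\qquad\varphi_k(x)=\varphi(Bx/h-U-k).$$
The $\varphi_k$ have disjoint supports. This gives $|f|\le1$ and the Hölder bound. Also $Ef(x)^2=\int\varphi^2$.

The covariance of $f$ is
$$Ef(x)f(\tilde x)=E\int_{\mathbb R^q}|\hat\varphi(\omega)|^2\exp\{2\pi\mathrm i\,(B'\omega)'(x-\tilde x)/h\}\,d\omega.$$
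Consider the image of $|\hat\varphi|^2d\omega$ under $\omega\mapsto B'\omega$, averaged over $B$. It is a rotation-invariant measure on $\mathbb R^d$. Its density at radius $t$ is $\lesssim t^{q-d}\sup_{|\omega|=t}|\hat\varphi(\omega)|^2\lesssim1$. Plancherel's theorem gives $E(\int fw\,dx)^2\lesssim h^d\int w^2dx$ for every $w\in L^2([0,1]^d)$. In particular,
$$E\varrho^2\lesssim h^d. \tag{6.6}$$

Now condition on the matrices and shifts defining $f$ and $\tilde f$, and write $E^*$ for the conditional expectation. Then $\varrho=\eta'\mathsf M\tilde\eta$, where $\mathsf M_{kl}=\frac14\int\varphi_k\tilde\varphi_l\,dx$. Each of the two families is orthogonal in $L^2([0,1]^d)$. Its members have squared norms $\lesssim h^q$, and these sum to at most 1. Therefore
$$\|\mathsf M\|\lesssim h^q,\qquad\|\mathsf M\|_{HS}^2\lesssim h^q,\qquad E^*\varrho^2=\|\mathsf M\|_{HS}^2.$$
Khintchine's inequality, applied twice, gives $E^*\varrho^4\le9\|\mathsf M\|_{HS}^4$. Replacing the signs by standard Gaussian variables can only increase the Laplace transform. So, when $x^2\|\mathsf M\|^2\le1/2$,
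$$E^*e^{x\varrho}\le\det(I-x^2\mathsf M'\mathsf M)^{-1/2}\le\exp(x^2\|\mathsf M\|_{HS}^2).$$
Take $x=\pm2\theta$. The Cauchy-Schwarz inequality gives
$$E^*\big[\varrho^2e^{\theta|\varrho|}\big]\lesssim\exp(c\,\theta^2h^q)\,E^*\varrho^2.$$
Taking expectations and using (6.6) completes the proof. ■
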